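\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\tL}{\tilde{L}}

\title{A Short Convergence Proof for Accelerated Dual Methods\\ with a Biased Stochastic Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gorbunov, Dvinskikh and Gasnikov proved that the accelerated primal-dual method {\tt SPDSTM} solves strongly convex problems with affine constraints with high probability, even though its dual oracle is biased and its dual domain is unbounded. We give a short, self-contained proof of this theorem. The square root of a primal-dual potential is the length of a vector that an exact step does not lengthen and to which the oracle errors are simply added. One elementary tail bound for such vectors then handles the noise, the bias, the mini-batches and the primal average. The same argument gives the companion theorem for {\tt SSTM\_sc}, which treats strongly convex dual functions.
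\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the problem
\begin{equation}\label{eq:primal}
    \min_{x\in\R^n,\ Ax=0} f(x),
\end{equation}
where $f$ is strongly convex, and its dual
\begin{equation}\label{eq:dual}
    \min_y \psi(y),\qquad \psi(y)=\max_{x\in\R^n}\{\la y,Ax\ra-f(x)\}.
\end{equation}
If $A$ is the square root of a graph Laplacian, the constraint says that the nodes of a network agree, and one gradient step for \eqref{eq:dual} costs one round of communication \cite{scaman}. Accelerated methods for \eqref{eq:dual} that recover a primal solution by averaging were analyzed for an exact oracle in \cite{chernov}, in expectation in \cite{dvurechensky}, and with high probability for an unbiased oracle in \cite{dvinskikh}.

Gorbunov, Dvinskikh and Gasnikov \cite{GDG} extended the last result to biased oracles. This is their Theorem~5.1, stated in full as Theorem~G.4, and we call it the main theorem. The difficulty is that the usual analysis multiplies the noise by the distance from the iterate to the solution, and on the whole space this distance has no a priori bound. Their proof first bounds it by a quantity exponential in the number of steps. It then applies a martingale inequality with random variance \cite{jin} and solves a nonlinear recurrence to improve the bound. Finally it makes a second pass through the basic estimate to obtain the duality gap. Three concentration results are imported from \cite{jin,juditsky}.

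We know of no other proof of the main theorem, but shorter ways of handling unbounded domains have since been found. Liu et al.\ \cite{liu} bound the moment generating function of a reweighted sum, with weights that satisfy a quadratic recursion; see also \cite{feng}. Other works use induction over good events \cite{clipped,chandak}, or two supermartingales and a stopping time \cite{li}. These techniques replace the bound on the distance. To reach the main theorem with them, one must still carry the bias through the argument, prove a tail bound for mini-batches, control the vector martingale in the primal average, and pass to the duality gap.

\subsection{Contributions}
\begin{itemize}
    \item \textbf{A proof of the main theorem from two short lemmas.} Lemma~\ref{lem:walk} is a tail bound for a random walk that may be moved, between steps, to any point no farther from the origin. Lemma~\ref{lem:step} shows that the potential of {\tt SPDSTM} is the squared length of such a walk. All conclusions are read off at the last iteration. We need no bound on the trajectory, no stopping time, no auxiliary weights and no imported concentration inequality.
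    \item \textbf{Weaker hypotheses.} The batches contain $\ln(1/\beta)$ in place of $\ln(N/\beta)$, the failure probability is $2\beta$ in place of $4\beta$, and $f$ has to be Lipschitz only on a ball of radius $O(1/N)$ around the solution.
    \item \textbf{The strongly convex case.} The same proof gives Theorem~5.11 of \cite{GDG} on {\tt SSTM\_sc}, up to a numerical factor.
\end{itemize}
The ingredients have precedents. For martingales, bounds like Lemma~\ref{lem:walk} are due to Pinelis \cite{pinelis} and to Juditsky and Nemirovski \cite{juditsky}. Our proof of it is a drift argument in the style of Hajek \cite{hajek}; Law, Walton and Yang \cite{law} take the square root of a potential for the same purpose. Altschuler and Talwar \cite{altschuler} use a potential that increases with the norm in order to exploit contracting steps. Schmidt, Le Roux and Bach \cite{schmidt} showed that deterministic errors add linearly to the square root of the accelerated bound. The noiseless part of Lemma~\ref{lem:step} is the standard computation \cite{tseng,gasnikov,chernov}. Our contribution is the reduction of the whole primal-dual theorem to one such walk.

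\subsection{Outline of the Paper}
Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:dual} states the methods and the theorems, and Section~\ref{sec:discussion} compares the statements with those of \cite{GDG}. Appendices~\ref{app:facts}--\ref{app:convex} contain the complete proof of the main theorem. Appendix~\ref{app:strong} treats {\tt SSTM\_sc}.

\section{Notation and Definitions}\label{sec:notation}
We write $\|\cdot\|$ for the Euclidean norm and the corresponding operator norm, and $B_r(x)$ for the closed ball of radius $r$ around $x$. The matrix $A$ is nonzero, $\lambda_{\min}^+$ is the least positive eigenvalue of $A^\top A$, and $\chi=\|A\|^2/\lambda_{\min}^+$. As in \cite{GDG}, $f\colon\R^n\to\R$ is differentiable and $\mu$-strongly convex with $\mu>0$. We set
\[
    x(p)=\arg\max_x\{\la p,x\ra-f(x)\},\qquad L_\psi=\|A\|^2/\mu,\qquad \tL=2L_\psi .
\]
The solution of \eqref{eq:primal} is $x^*$, the solution of \eqref{eq:dual} of least norm is $y^*$, and $M_f=\|\nabla f(x^*)\|$. For $\beta\in(0,1)$ we put
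\[
    c_\beta=\tfrac32+\sqrt{8\ln(1/\beta)} .
\]

\begin{definition}[$(b,s)$-error]
A random vector $\zeta$ is a $(b,s)$-error if
\[
    \|\EE\zeta\|\le b,\qquad \EE\exp\left(\|\zeta-\EE\zeta\|^2/s^2\right)\le\exp(1).
\]
For $s=0$ the second condition means that $\zeta=\EE\zeta$ almost surely.
\end{definition}
A linear map of norm at most $m$ sends a $(b,s)$-error to an $(mb,ms)$-error. Every oracle call uses a fresh independent sample, and batch sizes are deterministic.

\section{Dual Approach with a Biased Stochastic Oracle}\label{sec:dual}
\subsection{Convex Dual Function}\label{sec:convex}
At a point $p$ the oracle returns a vector $\tx(p,\xi)$ such that $\tx(p,\xi)-x(p)$ is a $(\delta_y,\sigma_x)$-error. Put $\delta=\|A\|\delta_y$ and $\sigma_\psi=\|A\|\sigma_x$. The method of \cite{GDG} is Algorithm~\ref{alg:pd}.

\begin{algorithm}[h]
\caption{{\tt SPDSTM} \cite{GDG}}\label{alg:pd}
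\begin{algorithmic}[1]
\REQUIRE $y^0=z^0=0$, $A_0=0$, batch sizes $r_1,\dots,r_N$
\FOR{$k=1,\dots,N$}
\STATE Find $\alpha_k>0$ with $A_k=A_{k-1}+\alpha_k=2\tL\alpha_k^2$
\STATE $\ty^k=(A_{k-1}y^{k-1}+\alpha_kz^{k-1})/A_k$
\STATE $u^k=\frac1{r_k}\sum_{l=1}^{r_k}\tx(A^\top\ty^k,\xi^{k,l})$
\STATE $z^k=z^{k-1}-\alpha_kAu^k$
\STATE $y^k=(A_{k-1}y^{k-1}+\alpha_kz^k)/A_k$
\ENDFOR
\ENSURE $y^N$ and $\tx^N=\frac1{A_N}\sum_{k=1}^N\alpha_ku^k$
\end{algorithmic}
\end{algorithm}

The following theorem and its corollary together form the main theorem.

\begin{theorem}[cf.\ Theorems 5.1 and G.4 of \cite{GDG}]\label{thm:main}
Let $N\ge1$, $\beta\in(0,1/4)$, $R_y\ge\|y^*\|$ and $H,G,\hat C>0$. Suppose that
\begin{equation}\label{eq:hyp}
    0<\e\le\frac{H\tL R_y^2}{N^2},\qquad
    \delta\le\frac{G\tL R_y}{(N+1)^2},\qquad
    r_k\ge\max\left\{1,\frac{\sigma_\psi^2\widetilde\alpha_k\ln(1/\beta)}{\hat C\e}\right\},
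\end{equation}
where $\widetilde\alpha_k=(k+1)/(2\tL)$. Put $K=G/2+3\sqrt{\hat CH}$, and let $f$ be $L_f$-Lipschitz on $B_\varrho(x^*)$, where $\varrho=(4+22K)\|A\|R_y/(\mu N)$. Then $A_N\ge N^2/(8\tL)$, and with probability at least $1-2\beta$
\begin{equation}\label{eq:main}
    \psi(y^N)+f(\tx^N)+2R_y\|A\tx^N\|\le\frac{R_y^2}{A_N}\left(3(1+K)^2+\frac{KL_f}{R_y\|A\|}\right).
\end{equation}
If the right-hand side is at most $\e$, then \eqref{eq:main} implies
\begin{equation}\label{eq:guarantee}
    f(\tx^N)-f(x^*)\le f(\tx^N)+\psi(y^N)\le\e,\qquad \|A\tx^N\|\le\frac{\e}{R_y}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:main}
Let $\|y^*\|\le R_y\le M_f/\sqrt{\lambda_{\min}^+}$, which is possible by \eqref{eq:ystar}. Let $0<\e\le\tL R_y^2$, $\beta\in(0,1/4)$ and $N=\lceil11R_y(\tL/\e)^{1/2}\rceil$. Let $f$ be $L_f$-Lipschitz on the ball of radius $26\|A\|R_y/(\mu N)$ around $x^*$, and put $\theta=\min\{1,R_y\|A\|/L_f\}$. Suppose that $\delta$ satisfies \eqref{eq:hyp} with $G=\theta$, and take the smallest batches allowed by \eqref{eq:hyp} with $\hat C=(\theta/72)^2$. Then \eqref{eq:guarantee} holds with probability at least $1-2\beta$. The numbers of iterations and of oracle calls are
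\begin{equation}\label{eq:complexity}
    N=O\left(\sqrt{\frac{M_f^2\chi}{\mu\e}}\right),\qquad
    \sum_{k=1}^Nr_k=O\left(N+\frac{\sigma_x^2\max\{M_f^2\chi,L_f^2\}}{\e^2}\ln\frac1\beta\right).
\end{equation}
\end{corollary}
\begin{proof}
Since $N\le12R_y(\tL/\e)^{1/2}$, Theorem~\ref{thm:main} applies with $H=144$ and $K=\theta\le1$. The right-hand side of \eqref{eq:main} is at most $13R_y^2/A_N\le104\tL R_y^2/N^2\le\e$. For \eqref{eq:complexity}, use $R_y^2\|A\|^2\le M_f^2\chi$, $\sum_k\widetilde\alpha_k\le N^2/\tL\le144R_y^2/\e$ and $\sigma_\psi R_y/\theta=\sigma_x\max\{R_y\|A\|,L_f\}$.
\end{proof}

\subsection{Strongly Convex Dual Function}\label{sec:strong}
In this subsection $\psi$ is any $\mu_\psi$-strongly convex function with $L_\psi$-Lipschitz gradient and minimizer $y^*$. The oracle returns the gradient plus a $(\delta,\sigma_\psi)$-error, and $g^k$ is the average of $r_k$ answers at $\ty^k$. We put $R_0=\|y^0-y^*\|$ and $W_k=1+\mu_\psi A_k$. In Algorithm~\ref{alg:sc} the minimization step of \cite{GDG} is written in closed form.

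\begin{algorithm}[h]
\caption{{\tt SSTM\_sc} \cite{GDG}}\label{alg:sc}
\begin{algorithmic}[1]
\REQUIRE $\ty^0=z^0=y^0$, $\alpha_0=A_0=1/L_\psi$, batch sizes $r_0,\dots,r_N$
\FOR{$k=1,\dots,N$}
\STATE Find $\alpha_k>0$ with $A_k=A_{k-1}+\alpha_k$ and $L_\psi\alpha_k^2=A_kW_{k-1}$
\STATE $\ty^k=(A_{k-1}y^{k-1}+\alpha_kz^{k-1})/A_k$
\STATE $z^k=\big(y^0+\sum_{l=0}^k\alpha_l(\mu_\psi\ty^l-g^l)\big)/W_k$
\STATE $y^k=(A_{k-1}y^{k-1}+\alpha_kz^k)/A_k$
\ENDFOR
\ENSURE $y^N$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:strong}
Let $N\ge1$, $\beta\in(0,1)$ and $r_k\ge r>0$ for all $k$. With probability at least $1-\beta$,
\begin{equation}\label{eq:strong}
    \|y^N-y^*\|\le\frac{4R_0}{\sqrt{\mu_\psi A_N}}+\frac{3\delta}{\mu_\psi}
    +\frac{\sqrt2\,c_\beta\sigma_\psi}{\mu_\psi\sqrt r}\left(\frac{\mu_\psi}{L_\psi}\right)^{1/4}.
\end{equation}
\end{theorem}

\begin{corollary}[cf.\ Theorem 5.11 of \cite{GDG}]\label{cor:strong}
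Let $C,G,H>0$, and suppose that
\[
    0<\e\le\frac{HR_0^2}{A_N},\qquad \delta\le\frac{GR_0}{N\sqrt{A_N}},\qquad
    r_k\ge\left(\frac{\mu_\psi}{L_\psi}\right)^{3/2}\frac{N^2\sigma_\psi^2\big(1+\sqrt{3\ln(N/\beta)}\big)^2}{C\e}.
\]
Then with probability at least $1-\beta$
\[
    \|y^N-y^*\|^2\le\frac{J^2R_0^2}{A_N},\qquad
    J=\frac4{\sqrt{\mu_\psi}}+\frac{3G+3\sqrt{CHL_\psi/\mu_\psi}}{\mu_\psi N}.
\]
\end{corollary}
\begin{proof}
Substitute the hypotheses into \eqref{eq:strong} and use $\sqrt2\,c_\beta\le3\big(1+\sqrt{3\ln(N/\beta)}\big)$.
\end{proof}

Line 2 of Algorithm~\ref{alg:sc} gives $A_k\ge(1+\sqrt{\mu_\psi/L_\psi})A_{k-1}$. If $\delta\le\mu_\psi\sqrt\e/9$, we can therefore make each term of \eqref{eq:strong} at most $\sqrt\e/3$. This gives $\|y^N-y^*\|^2\le\e$ with $\widetilde O(\sqrt{L_\psi/\mu_\psi})$ iterations and $\widetilde O\big(\sqrt{L_\psi/\mu_\psi}+\sigma_\psi^2/(\mu_\psi^2\e)\big)$ oracle calls, where $\widetilde O$ hides logarithmic factors.

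\section{Discussion}\label{sec:discussion}
\paragraph{The main theorem.}
The conditions on $\e$, $\delta$ and $r_k$ in \cite{GDG} imply \eqref{eq:hyp}. There $f$ is Lipschitz on a ball around the origin whose radius is at least a sufficiently large multiple of $\max\{\|x^*\|,\|A\|R_y/\mu\}$, and such a ball contains $B_\varrho(x^*)$. Inequality \eqref{eq:main} is the inequality of Theorem~G.4 of \cite{GDG}, with explicit numerical constants and without its logarithmic factor $g(N)$.

The complexity bounds \eqref{eq:complexity} differ from the printed ones in two places. First, Theorem~5.1 of \cite{GDG} has $M_f$ under the square root. This is a misprint for $M_f^2$, as the tables of that paper show.

Second, $L_f$ appears in the inequality of Theorem~G.4, as it does in \eqref{eq:main}, but is then absorbed into $\widetilde O(\cdot)$. We display it. When $L_f/(M_f\sqrt\chi)$ is treated as a constant, \eqref{eq:complexity} gives the bounds of \cite{GDG}. Some dependence on $L_f$ is unavoidable. Take $A=\mathrm{diag}(1,0)$ and $f(x)=\frac12(x_1-1)^2+\frac\Lambda2x_2^2$ with $\Lambda\ge1$, and let the oracle add a standard Gaussian to the second coordinate. Then $\mu=M_f=\chi=1$. For fixed $N$ and $r_k$ the run does not depend on $\Lambda$, and $f(\tx^N)\to\infty$ almost surely as $\Lambda\to\infty$.

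\paragraph{The strongly convex case.}
The constant $\hat J$ in Theorem~5.11 of \cite{GDG} is at least each of $\mu_\psi^{-1/2}$, $6G/\mu_\psi$ and $2\sqrt{CH}(L_\psi/\mu_\psi)^{3/4}/\mu_\psi$. Hence $J\le6\hat J$. The oracle count in that theorem is printed without the factor $\mu_\psi^{-2}$. The factor cannot be omitted: multiplying $\psi$ and its oracle by a small constant leaves the iterates unchanged and makes $\sigma_\psi$ arbitrarily small.

We do not revisit the primal methods or the restart scheme of \cite{GDG}.

\appendix

\section{Basic Facts}\label{app:facts}
The facts in this section are standard. We include their derivations for completeness.

\paragraph{Duality.}
Taking $x=x^*$ in \eqref{eq:dual} gives $\psi(y)\ge-f(x^*)$, with equality exactly when $A^\top y=\nabla f(x^*)$. This equation is solvable because $\nabla f(x^*)\perp\ker A$, and its least solution $y^*$ lies in the image of $A$. Thus
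\begin{equation}\label{eq:ystar}
    \psi(y)\ge-f(x^*),\qquad A^\top y^*=\nabla f(x^*),\qquad \|y^*\|^2\le M_f^2/\lambda_{\min}^+ .
\end{equation}
By \eqref{eq:ystar} and the strong convexity of $f$, for all $x$ and $y$,
\begin{equation}\label{eq:gap}
    \Gamma(y,x):=\psi(y)+f(x)-\la y^*,Ax\ra\ge\tfrac\mu2\|x-x^*\|^2 .
\end{equation}

\paragraph{Smoothness.}
Fix $\ty$, and put $x=x(A^\top\ty)$ and $\ell(y)=\la y,Ax\ra-f(x)$. Since $\nabla f(x)=A^\top\ty$, strong convexity gives $\la y,A(x+h)\ra-f(x+h)\le\ell(y)+\la A^\top(y-\ty),h\ra-\frac\mu2\|h\|^2$. Maximizing over $h$ gives the upper bound in
\begin{equation}\label{eq:tangent}
    \ell(y)\le\psi(y)\le\ell(y)+\tfrac{L_\psi}2\|y-\ty\|^2 ,
\end{equation}
and the lower bound follows from \eqref{eq:dual}. So $\ell$ is the tangent of $\psi$ at $\ty$.

\paragraph{Step sizes.}
In Algorithm~\ref{alg:pd} we have $\alpha_k=(A_k/(2\tL))^{1/2}$. Hence $\sqrt{A_k}-\sqrt{A_{k-1}}=\alpha_k/(\sqrt{A_k}+\sqrt{A_{k-1}})$ lies between $(8\tL)^{-1/2}$ and $(2\tL)^{-1/2}$, and
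\begin{equation}\label{eq:steps}
    \frac{k^2}{8\tL}\le A_k\le\frac{k^2}{2\tL},\qquad \alpha_k\le\widetilde\alpha_k .
\end{equation}

\section{Auxiliary Result}\label{app:walk}
\begin{lemma}\label{lem:walk}
Let $X_0,\dots,X_N$ be random vectors adapted to a filtration $(\cF_k)$, with
\[
    \|X_k\|\le\|X_{k-1}+\zeta_k\|,\qquad k=1,\dots,N.
\]
Suppose that $\zeta_k$ is the average of $r_k$ vectors that are $\cF_k$-measurable and, conditionally on $\cF_{k-1}$, are independent $(b_k,s_k)$-errors. The numbers $r_k,b_k,s_k$ are deterministic. Then for $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
    \|X_N\|\le\|X_0\|+\sum_{k=1}^Nb_k+c_\beta S,\qquad S^2=\sum_{k=1}^N\frac{s_k^2}{r_k}.
\]
\end{lemma}
\begin{proof}
Split step $k$ into $r_k$ steps, each of which adds one $(b_k/r_k,s_k/r_k)$-error. The claimed bound does not change, so we may assume that all $r_k=1$. We may also assume $S>0$, since otherwise the triangle inequality suffices. Write $\EE_{k-1}$ for the expectation given $\cF_{k-1}$, and put
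\[
    \eta_k=\zeta_k-\EE_{k-1}\zeta_k,\qquad
    \rho(x)=\sqrt{S^2+\|x\|^2},\qquad
    D_k=\rho(X_{k-1}+\eta_k)-\rho(X_{k-1}).
\]
The function $\rho$ is $1$-Lipschitz and increases with $\|x\|$. Hence $|D_k|\le\|\eta_k\|$, however large $X_{k-1}$ is, and $\rho(X_k)\le\rho(X_{k-1})+b_k+D_k$. Summing over $k$,
\begin{equation}\label{eq:telescope}
    \|X_N\|\le\|X_0\|+S+\sum_kb_k+\sum_kD_k .
\end{equation}
Jensen's inequality gives $\EE_{k-1}\|\eta_k\|^2\le s_k^2$, and then
\[
    \EE_{k-1}D_k\le\sqrt{\rho(X_{k-1})^2+s_k^2}-\rho(X_{k-1})\le\frac{s_k^2}{2S}.
\]
Let $t>0$ and $v=\|\eta_k\|/s_k$, with $v=0$ if $s_k=0$. We use the elementary inequalities $e^a\le1+a+\frac{a^2}2e^{|a|}$ at $a=tD_k$, $ts_kv\le\frac12(t^2s_k^2+v^2)$ and $v^2\le e^{v^2/2}$. Together with $\EE_{k-1}e^{v^2}\le e<3$, they give
\[
    \EE_{k-1}e^{tD_k}\le1+\frac{ts_k^2}{2S}+\frac{t^2s_k^2}2\,e^{t^2s_k^2/2}\,\EE_{k-1}e^{v^2}
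    \le\exp\left(\frac{ts_k^2}{2S}+2t^2s_k^2\right).
\]
Therefore $\EE\exp(t\sum_kD_k)\le\exp(tS/2+2t^2S^2)$. By Markov's inequality with $t=\sqrt{\ln(1/\beta)/2}\,/S$, we have $\sum_kD_k\le S/2+S\sqrt{8\ln(1/\beta)}$ with probability at least $1-\beta$. Substitute this into \eqref{eq:telescope}.
\end{proof}

\section{Missing Lemma and Proof from Section~\ref{sec:convex}}\label{app:convex}
\subsection{Lemma}
Let $\cF_k$ be generated by the samples of the first $k$ iterations. Define the exact primal points, their averages and the potential by
\[
    x^k=x(A^\top\ty^k),\qquad
    \hat x^k=\frac1{A_k}\sum_{j=1}^k\alpha_jx^j,\qquad
    V_k=2A_k\Gamma(y^k,\hat x^k)+\|z^k-y^*\|^2 ,
\]
with $\hat x^0=0$. Then $V_0=\|y^*\|^2$. Let $\bar z^k=z^{k-1}-\alpha_kAx^k$ be the result of an exact step, and put
\[
    w_k=\bar z^k-y^*,\qquad \zeta_k=\bar z^k-z^k=\alpha_kA(u^k-x^k).
\]
The vectors $x^k$ and $w_k$ are $\cF_{k-1}$-measurable.

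\begin{lemma}\label{lem:step}
For $k=1,\dots,N$,
\begin{equation}\label{eq:step}
    P_k:=V_{k-1}-\|w_k\|^2\ge0,\qquad V_k\le P_k+\|w_k-\zeta_k\|^2+\|\zeta_k\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\ell$ be the tangent of $\psi$ at $\ty^k$. For any $z$ put $y(z)=(A_{k-1}y^{k-1}+\alpha_kz)/A_k$, so that $y(z)-\ty^k=\frac{\alpha_k}{A_k}(z-z^{k-1})$. Since $\ell$ is affine, \eqref{eq:tangent} gives
\begin{equation}\label{eq:triangles}
    2A_k\psi(y(z))\le2A_{k-1}\psi(y^{k-1})+2\alpha_k\ell(z)+\frac{L_\psi\alpha_k^2}{A_k}\|z-z^{k-1}\|^2 .
\end{equation}
The function $F(x)=f(x)-\la y^*,Ax\ra$ is convex and $F(x^k)=-\ell(y^*)$, so
\[
    2A_kF(\hat x^k)\le2A_{k-1}F(\hat x^{k-1})-2\alpha_k\ell(y^*).
\]
The quadratic $q(z)=2\alpha_k\ell(z)+\|z-z^{k-1}\|^2$ equals $\|z-\bar z^k\|^2$ plus a constant. Adding the two inequalities and using $L_\psi\alpha_k^2\le A_k$, we obtain
\[
    2A_k\Gamma(y(z),\hat x^k)\le V_{k-1}+q(z)-q(y^*)=P_k+\|z-\bar z^k\|^2 .
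\]
Since $\Gamma\ge0$, the choice $z=\bar z^k$ gives the first claim. For the second, take $z=z^k$ and add $\|z^k-y^*\|^2=\|w_k-\zeta_k\|^2$ to both sides.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Put $\Delta=\delta A_N+c_\beta\sigma_\psi\big(\sum_k\alpha_k^2/r_k\big)^{1/2}$. By \eqref{eq:hyp} and \eqref{eq:steps},
\[
    \delta A_N\le\frac{GR_y}2,\qquad
    \sigma_\psi^2\sum_k\frac{\alpha_k^2}{r_k}\le\frac{\hat C\e A_N}{\ln(1/\beta)}\le\frac{\hat CHR_y^2}{2\ln(1/\beta)} .
\]
Since $c_\beta^2\le18\ln(1/\beta)$ for $\beta<1/4$, we have $\Delta\le KR_y$.

\paragraph{Two walks.}
Define vectors with three blocks,
\begin{equation}\label{eq:lift}
    X_{k-1}=\big(\sqrt{P_k},\,w_k,\,0\big)\quad(k=1,\dots,N),\qquad X_N=\big(\sqrt{V_N},\,0,\,0\big).
\end{equation}
They are adapted and $\|X_k\|^2=V_k$. Inequality \eqref{eq:step} says exactly that
\[
    \|X_k\|\le\|X_{k-1}+(0,-\zeta_k,\zeta_k)\| .
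\]
Given $\cF_{k-1}$, the increment is an average of $r_k$ independent $(\sqrt2\alpha_k\delta,\sqrt2\alpha_k\sigma_\psi)$-errors. Apply Lemma~\ref{lem:walk} to $(X_k)$, and also to the partial sums of $\alpha_k(u^k-x^k)$, for which $(b_k,s_k)=(\alpha_k\delta_y,\alpha_k\sigma_x)$. With probability at least $1-2\beta$,
\begin{equation}\label{eq:event}
    \sqrt{V_N}\le R_y+\sqrt2\Delta,\qquad A_N\|A\|\,\|\tx^N-\hat x^N\|\le\Delta .
\end{equation}
The rest of the proof is deterministic and uses only \eqref{eq:event}.

\paragraph{The gap and the residual.}
Summing line 5 of Algorithm~\ref{alg:pd} gives $z^N=-A_NA\tx^N$. Hence
\begin{align*}
    A_N\big(\psi(y^N)+f(\hat x^N)\big)
    &=A_N\Gamma(y^N,\hat x^N)-\la y^*,z^N\ra+A_N\la y^*,A(\hat x^N-\tx^N)\ra\\
    &\le\tfrac12V_N-\tfrac12\|z^N\|^2+R_y\Delta .
\end{align*}
Adding $2R_yA_N\|A\tx^N\|=2R_y\|z^N\|\le\frac12\|z^N\|^2+2R_y^2$, we get
\begin{equation}\label{eq:almost}
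    A_N\big(\psi(y^N)+f(\hat x^N)+2R_y\|A\tx^N\|\big)\le\tfrac12V_N+R_y\Delta+2R_y^2\le3(1+K)^2R_y^2 .
\end{equation}

\paragraph{From $\hat x^N$ to $\tx^N$.}
By \eqref{eq:steps}, $A_N\ge\mu N^2/(16\|A\|^2)$. So \eqref{eq:gap} and \eqref{eq:event} give
\[
    \|\hat x^N-x^*\|\le\sqrt{\frac{V_N}{\mu A_N}}\le\frac{(4+6K)\|A\|R_y}{\mu N},\qquad
    \|\tx^N-\hat x^N\|\le\frac{KR_y}{A_N\|A\|}\le\frac{16K\|A\|R_y}{\mu N}.
\]
Both $\hat x^N$ and $\tx^N$ therefore lie in $B_\varrho(x^*)$, and $f(\tx^N)\le f(\hat x^N)+L_fKR_y/(A_N\|A\|)$. With \eqref{eq:almost} this proves \eqref{eq:main}.

Finally, $\psi(y^N)\ge-f(x^*)$ by \eqref{eq:ystar}, and $\psi(y^N)+f(\tx^N)\ge-R_y\|A\tx^N\|$ by \eqref{eq:gap}. These two inequalities turn \eqref{eq:main} into \eqref{eq:guarantee}. \qed

\section{Missing Proof from Section~\ref{sec:strong}}\label{app:strong}
\subsection{Proof of Theorem~\ref{thm:strong}}
Now let $V_k=2A_k(\psi(y^k)-\psi(y^*))+W_k\|z^k-y^*\|^2$. Then $V_0\le3R_0^2$ and $V_N\ge\mu_\psi A_N\|y^N-y^*\|^2$. Let $\ell$ be the tangent of $\psi$ at $\ty^k$, and put
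\[
    q(z)=2\alpha_k\ell(z)+\alpha_k\mu_\psi\|z-\ty^k\|^2+W_{k-1}\|z-z^{k-1}\|^2 .
\]
This equals $W_k\|z-\bar z^k\|^2$ plus a constant, where $W_k\bar z^k=W_{k-1}z^{k-1}+\alpha_k(\mu_\psi\ty^k-\nabla\psi(\ty^k))$. Strong convexity gives $q(y^*)\le2\alpha_k\psi(y^*)+W_{k-1}\|y^*-z^{k-1}\|^2$. Inequality \eqref{eq:triangles} uses only convexity and smoothness, and now $L_\psi\alpha_k^2/A_k=W_{k-1}$. Hence, for every $z$,
\[
    0\le2A_k\big(\psi(y(z))-\psi(y^*)\big)\le V_{k-1}+q(z)-q(y^*).
\]
Taking $z=\bar z^k$ and $z=z^k$, we obtain \eqref{eq:step} with $w_k=\sqrt{W_k}(\bar z^k-y^*)$ and $\zeta_k=\sqrt{W_k}(\bar z^k-z^k)$. Define $X_k$ by \eqref{eq:lift}.

By line 4 of Algorithm~\ref{alg:sc}, $\zeta_k=\alpha_k(g^k-\nabla\psi(\ty^k))/\sqrt{W_k}$ for $k\ge2$. For $k=1$ there is an additional summand $\alpha_0g^0/\sqrt{W_1}$. The vector $X_0$ is deterministic because $\ty^1=y^0$, so we may treat this summand as a separate initial step of the walk. Since $\alpha_0\|\nabla\psi(y^0)\|\le R_0$, it is an average of $r_0$ independent $(R_0+\alpha_0\delta/\sqrt{W_0},\ \alpha_0\sigma_\psi/\sqrt{W_0})$-errors. By Lemma~\ref{lem:walk}, with probability at least $1-\beta$,
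\[
    \sqrt{V_N}\le(\sqrt3+\sqrt2)R_0+\sqrt2\,\delta\sum_{k=0}^N\frac{\alpha_k}{\sqrt{W_k}}
    +\frac{\sqrt2\,c_\beta\sigma_\psi}{\sqrt r}\left(\sum_{k=0}^N\frac{\alpha_k^2}{W_k}\right)^{1/2}.
\]
We have $W_k\ge\mu_\psi A_k$ and $\alpha_k/\sqrt{A_k}\le2(\sqrt{A_k}-\sqrt{A_{k-1}})$, where $A_{-1}=0$. So the first sum is at most $2\sqrt{A_N/\mu_\psi}$. Also $L_\psi\alpha_k^2\le A_kW_k\le W_k^2/\mu_\psi$, so $\alpha_k/W_k\le(\mu_\psi L_\psi)^{-1/2}$, and the second sum is at most $A_N/\sqrt{\mu_\psi L_\psi}$. Dividing by $\sqrt{\mu_\psi A_N}$ gives \eqref{eq:strong}. \qed

\end{document}
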